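# Quadratic Advantage of Quantum Neural Network Decoders Throughout a Topological Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** A static perturbation moves the ground states of a stabilizer Hamiltonian out of the code space, so that measuring the checks damages the stored qubit. Quantum neural network (QNN) decoders are known to reduce this damage almost quadratically, but only for a fixed code, a bounded number of errors and a vanishing perturbation. We ask what remains when the perturbation and the noise rate are fixed and the distance $d$ grows. For CSS codes with sparse checks, in a weak field $\lambda$ and under bit flips of rate $\eta$, we prove that the best decoder that measures the checks fails with probability $[\Theta(\eta+\lambda^2)]^{d/2}$, while the best QNN fails with probability $[\Theta(\eta+\lambda^4)]^{d/2}$. For the surface code we treat the whole topological phase. With $\xi$ the correlation length, measuring the checks limits the error exponent to $1/\xi$, whereas the QNN exponent tends to exactly $2/\xi$ as $\eta\downarrow0$. We also show that the advantage can fail for general perturbations and errors.

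---

A topological memory stores a qubit in the two lowest states of a local Hamiltonian [1]. These states survive weak perturbations, with a splitting that is exponentially small in the code distance [2]. They no longer satisfy the parity checks, however. A syndrome measurement therefore turns their virtual excitations into real errors.

Zhong, Shtanko and Movassagh [3] showed that a unitary circuit followed by a one-qubit measurement, which they call a QNN decoder, can nearly square the resulting readout error. Like the perturbative theory of approximate error correction [4], their theorem is an expansion at fixed system size. It allows fewer than $d/2$ errors, whereas a surface code at constant noise rate suffers of order $d^2$.

Work on large perturbed codes has concentrated on thresholds. Lavasani and Vijay [5] found models in which syndrome decoding succeeds up to the phase boundary. Weinstein and Garratt [6,7] studied the toric code in a field under Pauli noise. Assuming that long anyon worldlines are exponentially rare, they showed that measuring the checks of a noiseless ground state causes exponentially small damage. They also gave evidence that the threshold stays finite near criticality and is not lowered by this measurement. Thresholds of unrestricted recovery are characterized in Ref. [8].

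Here we ask how much noise a static field is worth to each kind of decoder below threshold. The answer is $\lambda^2$ for a decoder that measures the checks and $\lambda^4$ for a QNN. For the surface code the quadratic gain holds at every subcritical field. Thus measuring the checks forfeits at least half of the low-noise error exponent, even if it preserves the threshold.

**Problem setup.** Consider a CSS code with one logical qubit, $n$ physical qubits and $n-1$ independent checks $S_a$. Each check acts on at most $w$ qubits, and each qubit lies in at most $w$ checks. Let $d$ be the least weight of an $X$-type logical operator $X_L$. A *code family* is a sequence of such codes with $w$ fixed, $d\to\infty$ and $\log n=o(d)$. The Hamiltonian is

$$H=H_0-\lambda\sum_iX_i,\qquad H_0=-\sum_aS_a,\qquad\lambda>0. \tag{1}$$

It commutes with $X_L$ and the $X$-type checks. In the sector where these checks equal $1$ and $X_L=\pm1$, it has a unique ground state $\Omega_\pm$, which is positive in the $X$ basis. Let $\delta$ be the energy of $\Omega_-$ minus that of $\Omega_+$. The perturbed codewords are $\Omega_{0,1}=(\Omega_+\pm\Omega_-)/\sqrt2$.

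Each qubit then suffers an $X$ error independently with probability $\eta\le1/2$. This noise leaves $X_L$ intact, so the task is to tell $\Omega_0$ from $\Omega_1$, given with equal probability. We compare two optimal failure probabilities:

- $P_{\rm QEC}$ is the minimum over decoders that first measure every $S_a$ and then act arbitrarily.
- $P_{\rm QNN}$ is the minimum over measurements of $U^\dagger Z_0U$, where $Z_0$ acts on the output qubit. As in Ref. [3], the $n$-qubit unitary $U$ is unrestricted.

Both kinds of decoder may depend on $\lambda$ and $\eta$.

For the planar surface code, Eq. (1) is dual to the two-dimensional transverse-field Ising model. The topological phase is $\lambda<\lambda_c$, where numerically $\lambda_c\approx0.328$. We write $\xi$ for the Ising correlation length along a lattice axis.

**Limitations of standard decoding.** Once the checks have been measured, the field acts like noise of rate $\lambda^2$.

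**Theorem 1** (syndrome decoding, informal). *For any code family at small $\lambda$ and $\eta$, $P_{\rm QEC}=[\Theta(\eta+\lambda^2)]^{d/2}$. For the surface code at any $\lambda<\lambda_c$, $P_{\rm QEC}\ge e^{-d/\xi-o(d)}$, with equality at $\eta=0$.*

Formal statements and proofs are in the Supplementary Information. The lower bound comes from histories in which the measurement finds an anyon halfway across the code, with no sign of which boundary it came from.

**Decoding using QNN.** Without noise the codewords are orthogonal and $P_{\rm QNN}=0$. At any positive noise rate the field has a cost, but a much smaller one.

**Theorem 2** (weak field, informal). *For any code family at small positive $\lambda$ and $\eta$, $P_{\rm QNN}=[\Theta(\eta+\lambda^4)]^{d/2}$.*

The advantage therefore appears when $\eta\ll\lambda^2$ and is fully quadratic when $\eta\lesssim\lambda^4$. For the surface code we can remove the unspecified constants and the restriction to weak fields.

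**Theorem 3** (whole phase, informal). *For the surface code at any $\lambda<\lambda_c$, the decay rate of $P_{\rm QNN}$ in $d$ tends to $2/\xi$ as $\eta\downarrow0$. The limit $d\to\infty$ is taken first.*

We also show that $\delta=e^{-d/\xi+o(d)}$. At low noise, then, syndrome decoding fails with probability at least about $\delta$, and the best QNN with probability about $\delta^2$.

The mechanism is as follows. In imaginary time, $\Omega_+$ and $\Omega_-$ differ only through a rare event, of probability about $\delta$, in which a cluster spans the code. Weak bit-flip noise gives the environment access only to polynomials of locally low degree in the $X_i$, and such polynomials cannot concentrate on that event. Every outcome available to the environment then has the same probability under $\Omega_\pm$, up to a *relative* error of about $\delta$. The loss of fidelity is the square of this error.

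No decoder does better than the square.

**Proposition 1.** *For every code and every $\lambda>0$, $P_{\rm QNN}\ge\eta\,\delta^2/(16n^2\lambda^2)$.*

Some restriction on the perturbation or the noise is necessary. The proof of Theorem 3 in Ref. [3] treats the inverse Gram matrix of the errors as bounded. This fails when two errors differ by a check, and the conclusion can fail with it.

**Proposition 2** (informal). *On the surface code there are a $k$-local perturbation and a pair of two-qubit errors for which every decoder fails with probability $\Omega(\lambda^{d/(k-6)})$ as $\lambda\to0$.*

For large $k$ this is essentially the exponent $d/k$ of standard decoding.

**Discussion.** For bit flips, the quadratic advantage holds across the whole topological phase and tolerates an extensive number of errors. Our results concern optimal decoders and do not bound their depth or training cost. We have not shown that the bound $1/\xi$ is approached as $\eta\downarrow0$; if it is not, the advantage is larger. The main open question is whether the exponent $2/\xi$ survives phase flips in a uniform field. By Proposition 2, a proof must use more than the locality of the perturbation.

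---

# Supplementary Information

Section I sets up a random-cluster representation of the codewords. Sections II–IV prove Theorems 1–3. Sections V and VI prove the propositions and use only Section I.

## I. Perturbed stabilizer codes

We identify sets of qubits with bit strings and add them modulo 2. The error $X_E$ has probability $\pi(E)$, and $L$ is the support of a logical operator of weight $d$. Constants $c,C>0$ depend only on $w$ in weak-field statements, and may depend on $\lambda$ for the surface code.

**Spins.** Assign a spin $s_a=\pm1$ to each $Z$-type check and a spin $\chi=\pm1$ to $Z_L$. The formula

$$x_i=\chi^{[i\in Z_L]}\prod_{a\ni i}s_a$$

parametrizes bijectively the $X$-basis states that satisfy the $X$-type checks. The check $S_a$ flips $s_a$, and $X_E$ multiplies by $x_E=\prod_{i\in E}x_i$. In particular $x_L=\chi$.

For the surface code, the $Z$-type checks are the vertices of $\{1,\dots,d-1\}\times\{1,\dots,d\}$. The qubits are the edges of this grid, together with horizontal edges to columns $0$ and $d$. These two columns carry the spins $1$ and $\chi$, and $x_{uv}=s_us_v$.

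**Paths.** As in Ref. [7], we approximate a codeword by imaginary-time evolution. Put $\beta=n^2$, and let $\Psi$ be the unit vector proportional to $e^{-\beta H}\sum_x|x\rangle$, summed over the states above. Let $\Psi_\pm$ be its normalized components with $\chi=\pm1$.

Take $\chi$ uniform, and let the $s_a(t)$, $|t|\le\beta$, be independent stationary spins that flip at rate 1. Reweight by $\exp(\lambda\sum_i\int x_i(t)\,dt)$ to obtain a probability measure $\mathbb P$. By the Feynman–Kac formula, $x=x(0)$ has law $\Psi(x)^2$.

Let $\mathbb E^-$ refer to the same construction on $[-\beta,0]$. The $Z$-basis amplitudes $\hat\Psi(z)$ are proportional to $g(z)=\mathbb E^-x_z$. Define

$$\theta=\mathbb E\chi=\langle\Psi|X_L|\Psi\rangle,\qquad\gamma=\max_F\min\{g(F),g(F+L)\}.$$

**Clusters.** We use the Edwards–Sokal coupling [9]. Let $\omega$ consist of Poisson *cuts* of rate 1 on the time line of each $Z$-type check, and Poisson *bridges* of rate $2\lambda$ on the time line of each qubit. The cuts divide the check lines into *segments*. Spins are *compatible* with $\omega$ if they are constant on segments and $x_i(t)=1$ at every bridge $(i,t)$.

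Give every compatible pair the Poisson weight of $\omega$. Integrating out $\omega$ recovers $\mathbb P$. Given $\omega$, the spins are uniform among compatible configurations. Given the spin history $s$, the bridges are Poisson of rate at most $2\lambda$, and the cuts include an independent Poisson process of rate 1.

A *mark* is a bridge $(i,t)$ or a *site* $(i,0)$. It touches the segment at its time on each check containing $i$. Two marks are adjacent if they touch a common segment. A set $M$ of marks defines a monomial $x_M=\prod_{(i,t)\in M}x_i(t)$ in $\chi$ and the segment spins.

By linear duality over $\mathbb F_2$, a monomial has conditional mean 1 given $\omega$ if it equals $x_B$ for a set $B$ of bridges, and mean 0 otherwise. Hence

$$\mathbb E[\chi x_E\mid\omega]=\mathbf 1[E\in\mathcal C_\omega],\qquad\mathcal C_\omega=\{E:\ x_Ex_B=\chi\text{ for some }B\}. \tag{S.1}$$

Different connected components of a set of marks involve different segments. So if $x_M=\chi$, some component $M'$ has $x_{M'}=\chi$. The qubits occurring an odd number of times in $M'$ form a logical operator, and therefore

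$$|M'|\ge d. \tag{S.2}$$

**Known results.** The measure $\mathbb P$ is a Trotter limit of finite ferromagnets, so their correlation inequalities apply to it.

- **(GKS)** [10] Correlations $\langle s_A\rangle$ are nonnegative and increase with the couplings, and $\langle s_As_B\rangle\ge\langle s_A\rangle\langle s_B\rangle$.

For the surface code, $\omega$ follows the continuum random-cluster measure with $q=2$. Its open paths run along segments and across bridges, and connection probabilities equal two-point functions. Let $G(p)$ be the free infinite-volume correlation between $0$ and $p=(v,t)\in\mathbb Z^2\times\mathbb R$. We also use the following.

- **(RC)** [9] The measure satisfies the FKG inequality and the domain Markov property. Free measures increase with the domain. In a box, every boundary condition is dominated by the wired one. The cuts are dominated by a Poisson process of rate 2.
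- **(SL)** [11] For ferromagnetic pair couplings $J$, $\langle s_ps_o\rangle\le\sum_u\tanh(J_{uo})\langle s_ps_u\rangle'$, where the prime means that the spin $o$ is deleted.
- **(DSS)** [12] In arbitrary external fields, the covariance of two spins is at most their zero-field correlation.
- **(BG)** [13] For $\lambda<\lambda_c$, $G(v,t)\le Ce^{-c(|v|+|t|)}$.

By GKS, $G(\ell e_1)$ is supermultiplicative. Thus $1/\xi=\lim_\ell-\ell^{-1}\log G(\ell e_1)$ exists, and $G(\ell e_1)\le e^{-\ell/\xi}$. Reflection symmetry and GKS give $G(v,t)^2\le G(2v_1e_1)$, and likewise for $v_2$. With (BG), a large enough constant $\tau\ge1$ gives

$$G(p)\le Ce^{-\|p\|/\xi},\qquad\|(v,t)\|=\max\{|v_1|,|v_2|,|t|/\tau\}. \tag{S.3}$$

We need four lemmas.

**Lemma 1.** *Suppose that $\lambda\le1/(10w)$, or that the code is the surface code and $\lambda<\lambda_c$. For large $n$,*

$$r:=\max_\pm\|\Psi_\pm-\Omega_\pm\|\le e^{-cn^2},\qquad\|\Psi-\Omega_0\|\le\theta+r.$$

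**Lemma 2.** *Give each bridge weight $a$ and each site weight $\zeta$, and give a set of marks the product of its weights. Conditionally on any spin history, the expected total weight of connected sets of $k$ marks is at most $n^3[4w^2(4a\lambda+\zeta)]^k$.*

**Lemma 3.** *Always $\delta\ge\gamma^2/n^2$. For $\lambda\le c$,*

$$\theta\le2n^3(16w^2\lambda)^d,\qquad\gamma\ge(c\lambda)^{\lceil d/2\rceil}.$$

*For the surface code with $\lambda<\lambda_c$,*

$$\theta\le e^{-d/\xi+o(d)},\qquad\gamma\ge e^{-d/(2\xi)-o(d)}.$$

The last lemma is an instance of the duality between recovery and leakage to the environment [4].

**Lemma 4.** *Put $|e_x\rangle=\sum_E\sqrt{\pi(E)}\,x_E|E\rangle$ and $\sigma_\pm=\sum_x\Omega_\pm(x)^2|e_x\rangle\langle e_x|$. Then $P_{\rm QNN}$ is the minimum failure probability over all measurements, and*

$$P_{\rm QNN}=\tfrac12\big(1-\|\sqrt{\sigma_+}\sqrt{\sigma_-}\|_1\big)\ge\tfrac12(\eta/2)^{\lceil d/2\rceil}.$$

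**Proof of Lemma 1.** Suppose each sector has a gap of at least $c$. Since $\Omega_\pm$ is positive, its overlap with the uniform state of its sector is at least $2^{-n/2}$. Hence $r\le2^{n/2}e^{-c\beta}$. The sectors have weights $(1\pm\theta)/2$ in $\Psi$, which gives the second bound. It remains to prove the gap.

For weak fields we use the Kirkwood–Thomas method [14]. Within a sector, write $\lambda\sum_ix_i=\sum_Au_As_A$. Try $\psi=\exp\sum_{A\ne\emptyset}h_As_A$, and put $h^a=\sum_{A\ni a}h_As_A$. Then $\psi$ is an eigenvector if

$$2|A|h_A=u_A+\sum_a\big[e^{-2h^a}-1+2h^a\big]_A\qquad(A\ne\emptyset),$$

where $[\cdot]_A$ is the coefficient of $s_A$. In the norm $\|h\|=\max_b\sum_{A\ni b}|A||h_A|$ we have $\sum_{A\ni b}\sum_a|[(h^a)^j]_A|\le j\|h\|^j$, because one of the $j$ factors must contain $b$. The equation therefore defines a continuous map $h\mapsto h'$ with

$$2\|h'\|\le\lambda w+2\|h\|(e^{2\|h\|}-1).$$

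By Brouwer's theorem it has a fixed point with $\|h\|\le1/10$. The resulting $\psi$ is positive, so it is the ground state.

After subtracting the ground energy, conjugation by $\psi$ turns $-H$ into a spin-flip generator with rates $c_a=e^{-2h^a}$. Writing $s^b$ for $s$ with spin $b$ flipped,

$$c_a(s)+c_a(s^a)\ge2,\qquad\sum_{b\ne a}\max_s|c_a(s^b)-c_a(s)|\le4\|h\|e^{2\|h\|}<1.$$

The gap is at least the difference of these two bounds [15], hence at least 1.

For the surface code, fix $\chi$ and let $\beta\to\infty$. The boundary columns act as external fields, so (DSS) and (BG) give ${\rm Cov}(s_u(0),s_v(t))\le Ce^{-ct}$. Let $f$ be a real first excited state divided by $\Omega_\pm$. Its autocovariance is $e^{-t\cdot\rm gap}$. The functions $K\sum_us_u\pm f$ are increasing for large $K$, so the FKG inequality for spins bounds this autocovariance by $K^2n^2Ce^{-ct}$. Letting $t\to\infty$ shows that the gap is at least $c$. ∎

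**Proof of Lemma 2.** A connected set of marks has a spanning tree whose edges join marks that are consecutive on some segment. The corresponding time intervals do not overlap. They are all uncut with conditional probability at most $\prod e^{-|\Delta t|}$.

There are at most $4^k$ rooted plane trees. We sum over the positions of their vertices using the factorial moments of the Poisson process. The root contributes at most $n(4\beta a\lambda+\zeta)$. Each other vertex has at most $w^2$ choices of check and qubit, and each choice contributes at most $\zeta+\int2a\lambda e^{-|t|}dt=\zeta+4a\lambda$. ∎

**Proof of Lemma 3.** The ratio of the partition functions of the two sectors is $(1+\theta)/(1-\theta)$. Writing $\theta_\beta$ to show the dependence on $\beta$, we get

$$\delta=\lim_{\beta\to\infty}\frac1{2\beta}\log\frac{1+\theta_\beta}{1-\theta_\beta}. \tag{S.4}$$

Cut a time interval of length $2N\beta$ into $N$ equal pieces by deleting temporal couplings. By GKS this lowers $\theta$. The pieces share only $\chi$, so their ratios multiply. Hence $\delta\ge\theta_\beta/\beta$ for every $\beta$. GKS also gives $\theta\ge g(L)\ge\gamma^2$.

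For weak fields, $\theta=\mathbb P(\emptyset\in\mathcal C_\omega)$. The bound on $\theta$ follows from (S.2) and Lemma 2 with $a=1$, $\zeta=0$. To bound $\gamma$, delete the field on all qubits except $i$. The mean $\mu$ of $x_i$ at the end of the time interval then obeys $\mu'\ge\lambda(1-\mu^2)-2w\mu$ as the interval grows. So $g(\{i\})\ge c\lambda$ by GKS. Take $F$ to be half of $L$ and apply GKS again.

For the surface code, apply (SL) to each boundary column in turn. With (S.3) this gives $\theta\le C(2\beta\lambda d)^2e^{-(d-2)/\xi}$.

To bound $\gamma$, let $v$ be a central vertex and $F$ the horizontal string from column 0 to $v$. Then $x_F=s_v$ and $x_{F+L}=\chi s_v$. Given $\epsilon>0$, choose $\ell$ and a finite box, of time extent $[-T,T]$, in which the free correlation between $0$ and $\ell e_1$ is at least $e^{-(1+\epsilon)\ell/\xi}$. Join $(v,0)$ to either boundary by one step to time $-T$, at most $d/(2\ell)$ steps of length $\ell$, and $O(1)$ single edges. GKS bounds the correlation below by the product over the steps. Thus $\gamma\ge c_\epsilon e^{-(1+\epsilon)d/(2\xi)}$. ∎

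**Proof of Lemma 4.** Let $\rho_{0,1}$ be the noisy codewords. Their difference anticommutes with $X_L$, so its spectrum is symmetric. The Helstrom observable can therefore be chosen with eigenvalues $\pm1$ of equal multiplicity, and it then has the form $U^\dagger Z_0U$. It fails with probability $\frac12-\frac14\|\rho_0-\rho_1\|_1$.

Now $\rho_0-\rho_1=A+A^\dagger$, where $A=\sum_E\pi(E)X_E|\Omega_+\rangle\langle\Omega_-|X_E$ maps one sector to the other. So $\|\rho_0-\rho_1\|_1=2\|A\|_1$. Uhlmann's theorem [16], applied to the purifications $\sum_x\Omega_\pm(x)|x\rangle|e_x\rangle$, gives $\|A\|_1=\|\sqrt{\sigma_+}\sqrt{\sigma_-}\|_1$.

Finally, $X_E\Omega_0=X_{E+L}\Omega_1$. Every decoder thus fails with probability at least $\frac12\sum_E\min\{\pi(E),\pi(E+L)\}$. Keep the terms with $E\cap L$ equal to a fixed half of $L$. ∎

## II. Proof of Theorem 1

**Theorem 1** (formal).
*(a) There are $c,C>0$, depending only on $w$, such that for every code family, all $0<\lambda,\eta\le c$ and all large $d$,*

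$$c(\eta+\lambda^2)\le P_{\rm QEC}^{2/d}\le C(\eta+\lambda^2).$$

*(b) For the surface code with $0<\lambda<\lambda_c$ and any $\eta$, $P_{\rm QEC}\ge e^{-d/\xi-o(d)}$. At $\eta=0$, $P_{\rm QEC}=e^{-d/\xi+o(d)}$.*

**Proof.** Pauli noise commutes with the channel that measures the checks, so $P_{\rm QEC}$ is smallest at $\eta=0$. There, each syndrome leaves the two codewords as real vectors $(a,b)$ and $(b,a)$ in the $Z_L$ basis. This syndrome contributes $\min\{a^2,b^2\}$ to the optimal failure probability. Hence at $\eta=0$,

$$\sqrt{2P_{\rm QEC}}=\Phi(\Omega_0),\qquad\Phi(\psi)^2=\sum_z\min\{|\hat\psi(z)|,|\hat\psi(z+L)|\}^2.$$

The function $\Phi$ is $\sqrt2$-Lipschitz.

GKS gives $\hat\Psi(z+F)\ge g(F)\hat\Psi(z)\ge0$ for all $z$ and $F$. Apply this to $F$ and $F+L$, square, and sum over $z$ to get $\Phi(\Psi)\ge\gamma$. In the other direction, $\Phi(\Psi)^2\le\sum_z\hat\Psi(z)\hat\Psi(z+L)=\theta$; compare the noiseless result of Ref. [7]. By Lemma 1, at $\eta=0$,

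$$\gamma-\sqrt2(\theta+r)\le\sqrt{2P_{\rm QEC}}\le\sqrt\theta+\sqrt2(\theta+r).$$

Lemma 3 now gives (b). It also gives the lower bound in (a), when combined with $P_{\rm QEC}\ge P_{\rm QNN}$ and Lemma 4.

For the upper bound in (a), we adapt the cluster argument of Ref. [17] to minimum-weight decoding of $\Psi$. Let $\omega_\pm$ be the parts of $\omega$ at positive and negative times, and let $N_\pm$ count their compatible spin configurations. Let $K_\pm$ be the set of strings $z$ with $x_z=x_B$ for some set of bridges $B\subseteq\omega_\pm$. The cluster representation of $g$ gives

$$\hat\Psi(z)^2\propto\int N_+N_-\,\mathbf 1[z\in K_+\cap K_-]\,d\omega,$$

where $d\omega$ is the Poisson measure. Summing the integrand over $z$ gives $2^n$ times the number of pairs of compatible configurations that agree at time zero. That number is the weight of $\omega$ under $\mathbb P$. So a $Z$-basis measurement of $\Psi$ can be simulated by drawing $\omega$ from $\mathbb P$, and then $z$ uniformly from $K_+\cap K_-$. Choose $B_\pm\subseteq\omega_\pm$ with $x_{B_\pm}=x_z$.

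The decoder sees $z+E$ and applies a minimum-weight correction $E^*$ with the same syndrome. If it fails, then

$$x_Ex_{E^*}=\chi x_{B_+}=\chi x_{B_-}.$$

Split $B_+\cup B_-$ and the sites of $E\cup E^*$ into connected components. In a component, let $e,e^*,b_\pm$ count the members of $E,E^*,B_\pm$.

Within each component the displayed identities hold up to factors of $\chi$. We can therefore replace its part of $E^*$ by its parts of $E$ and $B_-$ without changing the syndrome. Minimality gives $e^*\le e+b_-$. In at least one component the first identity holds exactly, so $d\le e+e^*+b_+$.

Failure thus produces a connected set with $b$ bridges, $e$ sites in $E$ and $e'$ other sites, where $2e+b\ge d$ and $e'\le e+b$. Put $\rho=1/(48w^2)$ and $A=\rho^2/(\lambda+\sqrt\eta)$, which is at least 1 for small $\lambda,\eta$. The indicator of the two conditions is at most $A^{2e+b-d}\rho^{e'-e-b}$, and $e$ given sites lie in $E$ with probability $\eta^e$.

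Apply Lemma 2 with $a=A/\rho$ and $\zeta=\eta A^2/\rho+\rho$. Since $4a\lambda+\zeta\le6\rho$, the failure probability on $\Psi$ is at most $n^3A^{-d}\sum_{k\ge1}2^{-k}$. By Lemma 1 and the symmetry between the codewords, $\sqrt{P_{\rm QEC}}\le(n^3A^{-d})^{1/2}+\theta+r$. This proves (a). ∎

## III. Proof of Theorem 2

**Theorem 2** (formal). *There are $c,C>0$, depending only on $w$, such that for every code family, all $0<\lambda,\eta\le c$ and all large $d$,*

$$c(\eta+\lambda^4)\le P_{\rm QNN}^{2/d}\le C(\eta+\lambda^4).$$

**Proof.** The lower bound follows from Lemmas 3 and 4 and Proposition 1. We prove the upper bound in three steps.

*Reduction to a classical observation.* The fidelity of two states is attained by the outcome distributions of some rank-one measurement $\{|y\rangle\langle y|\}$ [16]. Take such a measurement for $\sigma_\pm$, and put $f_y(x)=\langle y|e_x\rangle$. Then $\sum_y|f_y|^2=1$, and Lemma 4 reads

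$$4P_{\rm QNN}=\sum_y\big(\|f_y\Omega_+\|-\|f_y\Omega_-\|\big)^2.$$

Replacing $\Omega_\pm$ by $\Psi_\pm$ changes the square root of this sum by at most $2r$.

Extend $\mathbb P$ by a variable $Y$ with $\mathbb P(Y=y\mid s,\omega)=|f_y(x)|^2$, and let $m=m(Y)=\mathbb E[\chi\mid Y]$. Then

$$\sum_y\|f_y\Psi_+\|\,\|f_y\Psi_-\|=\frac{\mathbb E\sqrt{1-m^2}}{\sqrt{1-\theta^2}}\ge1-\mathbb Em^2.$$

Consequently,

$$\sqrt{P_{\rm QNN}}\le\sqrt{\mathbb Em^2}+r. \tag{S.5}$$

*A bound at fixed $\omega$.* Let $W$ range over the inclusion-minimal members of $\mathcal C_\omega$. Put

$$N(\omega)=\sum_W\zeta^{|W|},\qquad\zeta=(4\eta)^{1/4}.$$

Call $E$ *bad* if $|E\cap W|\ge|W|/2$ for some $W$. A union bound gives $\pi({\rm bad})\le\sum_W(2\sqrt\eta)^{|W|}\le N^2$.

Let $b_y$ be the part of $f_y$ that comes from bad errors. If neither $E$ nor $E'$ is bad, then $E+E'$ contains no $W$ and so is not in $\mathcal C_\omega$. By (S.1), $\mathbb E[\chi|f_y-b_y|^2\mid\omega]=0$. With $\|\cdot\|_\omega$ the conditional $L^2$ norm, it follows that

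$$\big|\mathbb E[\chi|f_y|^2\mid\omega]\big|\le\min\big\{\|f_y\|_\omega^2,\ 2\|f_y\|_\omega\|b_y\|_\omega+\|b_y\|_\omega^2\big\}\le3\|f_y\|_\omega\|b_y\|_\omega.$$

Since $\sum_y\|b_y\|_\omega^2=\pi({\rm bad})$, Cauchy–Schwarz in $y$ gives

$$\mathbb E[\chi m\mid\omega]\le3N(\omega)\sqrt{\mathbb E[m^2\mid\omega]}. \tag{S.6}$$

*Averaging over $\omega$.* For each $W$, choose bridges $B$ with $x_Wx_B=\chi$. Some component of $W\cup B$ has monomial $\chi$. By minimality its set of sites is all of $W$, and by (S.2) it has at least $d$ marks. For small $\lambda$ and $\eta$, Lemma 2 therefore gives

$$\mathbb E[N\mid s]\le\kappa:=2n^3[4w^2(4\lambda+\zeta)]^d$$

for *every* spin history $s$. Since $Y$ and $\omega$ are independent given $s$, we get $\mathbb E[Nm^2]\le\kappa\,\mathbb Em^2$. Now average (S.6):

$$\mathbb Em^2=\mathbb E[\chi m]\le3\sqrt{\mathbb EN}\sqrt{\mathbb E[Nm^2]}\le3\kappa\sqrt{\mathbb Em^2}.$$

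By (S.5), $P_{\rm QNN}\le(3\kappa+r)^2$, which is the upper bound. ∎

## IV. Proof of Theorem 3

**Theorem 3** (formal). *Consider the surface code with $0<\lambda<\lambda_c$. For every $\eta>0$, $P_{\rm QNN}\ge e^{-2d/\xi-o(d)}$. For every $\epsilon>0$ there is $\eta_0(\lambda,\epsilon)>0$ such that*

$$P_{\rm QNN}\le e^{-(2-\epsilon)d/\xi}$$

*for all $\eta\le\eta_0$ and all large $d$. Moreover, $\delta=e^{-d/\xi+o(d)}$.*

Conditioning on all spins, as in Section III, loses too much when the field is not weak. We condition only on spins away from a spanning path, and handle the rest with Lemma 6 below. The coarse-graining and the mixing argument in Lemma 5 follow standard methods for subcritical random-cluster models [18].

Fix $0<\epsilon<1/6$ and measure distances in the norm (S.3). The *core* of a box consists of its points at distance at least $\epsilon R$ from its boundary. A box is *crossed* if its core contains an open path of diameter at least $(1-3\epsilon)R$.

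**Lemma 5.** *For large $R$, a box with sides at most $3R$ and wired boundary is crossed with probability at most $q:=e^{-(1-4\epsilon)R/\xi}$.*

**Proof.** Cover the time lines by unit intervals. Each is uncut with probability at least $e^{-2}$. By FKG, the probability that an interval is connected to a given set is at most $e^2$ times the probability that its midpoint is. Under the free measure, a union bound and (S.3) thus bound the crossing probability by ${\rm poly}(R)\,e^{-(1-3\epsilon)R/\xi}$.

Now take the wired measure and condition on the configuration in the core. A path from the core to the boundary meets a unit interval about halfway between them. It also leaves the ball of radius $\epsilon R/3$ around the midpoint of that interval. By (RC) we may wire the boundary of this ball. Then (SL) and (S.3) bound the conditional probability of such a path by ${\rm poly}(R)\,e^{-\epsilon R/(3\xi)}\le1/2$.

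The wired crossing probability is therefore at most twice the probability that the box is crossed while its core is not connected to the boundary. Given the cluster of the boundary, the rest of the box has free boundary conditions. So the latter probability is at most the free crossing probability. ∎

The next lemma is an elementary inequality of Nikolskii type.

**Lemma 6.** *Let $\nu$ be a probability measure on $\{\pm1\}^M$ that changes by a factor of at most $b^2$ when one spin is flipped. If $f$ is a complex polynomial of degree at most $j$ and $0<\alpha\le1$, then*

$$\max|f|\le\alpha^{-j}e^{\alpha(1+b)M}\|f\|_{L^2(\nu)}.$$

**Proof.** Write $s^T$ for $s$ flipped on $T$. Möbius inversion gives

$$f(s^T)=\sum_{A\subseteq T}\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}f(s^{A'}),$$

and the inner sum vanishes when $|A|>j$. Hence $\max|f|\le\sum_{|A|\le j}\sum_{A'\subseteq A}|f(s^{A'})|$ for every $s$. Take $L^2(\nu)$ norms in $s$. Each term has norm at most $b^{|A'|}\|f\|$, and $\sum_{|A|\le j}(1+b)^{|A|}\le\alpha^{-j}(1+\alpha(1+b))^M$. ∎

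The measure $\Psi^2$ and its conditional measures satisfy the hypothesis with $b=1+8\lambda$. To see this, fix the histories of all spins except $s_v$, which then feels a field $|h(t)|\le4\lambda$. The ratio $u$ of the weights of its histories ending in $+1$ and in $-1$ obeys $u'=1-u^2+2hu$, with $u(-\beta)=1$. It therefore stays in $[1/b,b]$.

**Proof of Theorem 3.** The lower bound on $P_{\rm QNN}$ follows from Proposition 1 and Lemma 3. For the upper bound, choose an integer $R$ so large that Lemma 5 holds and $(24e^2)^{27}\le e^{\epsilon R/\xi}$. Then choose $0<\alpha\le\epsilon/27$ with

$$\alpha\log(1/\alpha)+9R^2\alpha(2+8\lambda)\le1/2. \tag{S.7}$$

*Sparse errors.* Tile space-time by cubes $Q$ of side $R$, and let $Q^+$ be the concentric cube of side $3R$. Slab $j$ consists of columns $jR,\dots,(j+1)R-1$. With $J=\lfloor d/R\rfloor$, call slabs $2,\dots,J-2$ *inner*.

A *tube* $\Gamma$ is a face-connected set of cubes that lies in the inner slabs and meets all of them, with each cube meeting the system. There are at most ${\rm poly}(d)(6e)^k$ tubes of $k$ cubes, and necessarily $k\ge J-3$. Let $D_\Gamma$ be the set of vertices in the spatial projection of $\bigcup_{Q\in\Gamma}Q^+$. It has at most $9R^2k$ elements and avoids columns $0$ and $d$.

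Call $E$ *sparse* if, for every tube $\Gamma$, at most $\alpha|\Gamma|/2$ edges of $E$ meet $D_\Gamma$. For small enough $\eta_0$, all $\eta\le\eta_0$ and large $d$,

$$\pi(\text{not sparse})\le{\rm poly}(d)\sum_{k\ge J-3}\big(6e\,2^{36R^2}\eta^{\alpha/2}\big)^k\le e^{-4d/\xi}. \tag{S.8}$$

We claim that every $f=\sum_{E\text{ sparse}}c_Ex_E$ satisfies

$$\big|\mathbb E[\chi|f|^2]\big|\le\kappa\,\mathbb E|f|^2,\qquad\kappa={\rm poly}(d)\,e^{-(1-6\epsilon)d/\xi}. \tag{S.9}$$

*Reduction to tubes.* Allow paths to follow $\omega$ and also to *jump* across edges at time zero. Let $\mathcal B_\Gamma$ be the event that some such path traverses all inner slabs, visits exactly the cubes of $\Gamma$, and makes at most $\alpha|\Gamma|$ jumps.

Suppose $E,E'$ are sparse and $E+E'\in\mathcal C_\omega$. Then a self-avoiding path with jumps in $E+E'$ joins columns $0$ and $d$. Otherwise, flipping every spin reachable from column $d$ would change $\chi$ while preserving compatibility and $x_{E+E'}$. A subpath traverses the inner slabs without leaving them. By sparseness, it shows that some $\mathcal B_\Gamma$ occurs.

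By (S.1), $\mathbb E[\chi|f|^2\mid\omega]$ therefore vanishes unless some $\mathcal B_\Gamma$ occurs. Thus

$$\big|\mathbb E[\chi|f|^2]\big|\le\sum_\Gamma\mathbb E\big[\mathbf 1_{\mathcal B_\Gamma}|f|^2\big]. \tag{S.10}$$

Fix a tube $\Gamma$ of $k$ cubes. Let $\mathcal F$ be generated by $\chi$ and the time-zero spins outside $D_\Gamma$. Given $\mathcal F$, the polynomial $f$ has degree at most $\alpha k$ in the remaining spins. Lemma 6 and (S.7) give

$$\mathbb E\big[\mathbf 1_{\mathcal B_\Gamma}|f|^2\mid\mathcal F\big]\le e^k\,\mathbb P(\mathcal B_\Gamma\mid\mathcal F)\;\mathbb E\big[|f|^2\mid\mathcal F\big]. \tag{S.11}$$

*The probability of a tube.* A path realizing $\mathcal B_\Gamma$ determines two families of disjoint boxes.

1. At least $k/27$ cubes of $\Gamma$ have the same indices modulo 3. Their enlargements $Q^+$ are disjoint.
2. In each inner slab, take a subpath that traverses, and stays in, the columns at distance at least $\epsilon R$ from the sides of the slab. If it starts in the cube $Q$, take the intersection of $Q^+$ with the slab. This gives $J-3$ disjoint boxes.

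In each box, follow the path from its point in $Q$ until it has moved a distance $(1-3\epsilon)R$. For large $R$ this piece stays in the core. So every box that contains no jump is crossed.

Use the first family if $k/27>J-3$, and the second otherwise. With $M_k=\max\{k/27,\,J-3\}$, at least $M_k-\alpha k\ge(1-\epsilon)M_k$ disjoint boxes are crossed. They are specified by a subset of $\Gamma$, which leaves at most $2^k$ choices.

Given $\mathcal F$, the law of $\omega$ is the random-cluster measure with all fixed spins wired together, conditioned on the decreasing event that no two opposite spins are connected. By FKG, removing this conditioning can only raise crossing probabilities. Our boxes contain no fixed spins. Applying (RC) and Lemma 5 to one box after another gives

$$\mathbb P(\mathcal B_\Gamma\mid\mathcal F)\le2^kq^{(1-\epsilon)M_k}.$$

Insert this in (S.11) and sum over tubes in (S.10). Since $k\le27M_k$, the coefficient of $\mathbb E|f|^2$ is at most

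$${\rm poly}(d)\sum_k2^{-k}\big[(24e^2)^{27}q^{1-\epsilon}\big]^{M_k}\le{\rm poly}(d)\,e^{-(1-6\epsilon)R(J-3)/\xi}.$$

This proves (S.9).

*The decoder.* Let $\Pi$ project onto the span of $\{X_E\Psi:E\text{ sparse}\}$. Equation (S.9) says that the Hermitian operator $\Pi X_L\Pi$ has norm at most $\kappa$. Taking $f=1$ also gives $\theta\le\kappa$.

Measure $\{\Pi,1-\Pi\}$ and answer 0 on the first outcome. For sparse $E$,

$$(1-\Pi)X_E\Psi=0,\qquad\|\Pi X_EX_L\Psi\|\le\kappa.$$

By Lemma 1, this decoder fails on $X_E\Omega_0$ or $X_E\Omega_1$ with probability at most $(2\kappa+r)^2$. Lemma 4 and (S.8) give

$$P_{\rm QNN}\le(2\kappa+r)^2+e^{-4d/\xi}.$$

Since $\epsilon$ was arbitrary, the upper bound follows. Together with Proposition 1, it implies $\delta\le e^{-d/\xi+o(d)}$. Lemma 3 supplies the matching lower bound on $\delta$. ∎

**Remark.** For codeword inputs, the generalization error of Ref. [3] is four times the mean square of the failure probability conditional on the input and the error. It is at least $4P^2$ for a decoder with failure probability $P$. Our bound holds for each sparse error separately. The exponents in that metric are therefore at most $2/\xi$ for syndrome decoding, and $4/\xi$ for the decoder above as $\eta\downarrow0$.

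## V. Proof of Proposition 1

Replace $H_0$ by $JH_0$, so that the spins flip at rate $J$. Increasing $J$ weakens the temporal couplings. By GKS and (S.4), $\partial_J\delta\le0$.

The splitting is smooth and homogeneous of degree one in $(J,\lambda)$, so Euler's identity gives $\lambda\,\partial_\lambda\delta\ge\delta$. By the Hellmann–Feynman theorem,

$$\partial_\lambda\delta=\sum_i\big(\langle X_i\rangle_{\Omega_+}-\langle X_i\rangle_{\Omega_-}\big).$$

Some qubit $i$ thus contributes at least $\delta/(n\lambda)$.

The operator $|E\rangle\mapsto|E+\{i\}\rangle$ has norm 1. Its expectation in $\sigma_\pm$ is $2\sqrt{\eta(1-\eta)}\,\langle X_i\rangle_{\Omega_\pm}$. Hence

$$\|\sigma_+-\sigma_-\|_1\ge\sqrt\eta\,\delta/(n\lambda).$$

Let $F=\|\sqrt{\sigma_+}\sqrt{\sigma_-}\|_1$. The Fuchs–van de Graaf inequality [16] and Lemma 4 give $\|\sigma_+-\sigma_-\|_1\le2\sqrt{1-F^2}\le4\sqrt{P_{\rm QNN}}$. Combining the two bounds proves the proposition. ∎

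## VI. Proof of Proposition 2

Take the surface code with $d=2\ell m$ and $\ell\ge2$. Let $v_j$ be the vertex in column $j\ell$ of a middle row, and let $K_j$ be the string of $X$ operators from $v_{j-1}$ to $v_j$. Define

$$V=-K_1-K_{2m}-\sum_{j=2}^{2m-1}K_j\,\frac{1-S_{v_{j-1}}S_{v_j}}2.$$

This perturbation is Hermitian and $k$-local with $k=\ell+6$. It commutes with $X_L$ and the $X$-type checks, so $H_0+\lambda V$ has sector ground states $\Omega_\pm$ for small $\lambda$. Write the central check as $S_{v_m}=P_1P_2$, where each factor acts on two qubits.

**Proposition 2** (formal). *Let the noise apply $P_1$ or $P_2$ with equal probability. As $\lambda\to0$ at fixed $d$, every decoder for the codewords of $H_0+\lambda V$ fails with probability at least $(1-O(\lambda))(\lambda/2)^{d/\ell}$.*

**Proof.** Up to the fixed unitary $P_1$, the noise is a measurement of $S_{v_m}$. Let $q_\pm$ be the probability of the outcome $-1$ in $\Omega_\pm$. The argument of Lemma 4 gives the optimal failure probability

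$$\tfrac12\Big(1-\sqrt{q_+q_-}-\sqrt{(1-q_+)(1-q_-)}\Big)\ge\tfrac14\big(\sqrt{q_+}-\sqrt{q_-}\big)^2.$$

The perturbation creates anyons only at $v_1$ and $v_{2m-1}$. Its other terms move an existing anyon by one step. An anyon therefore first reaches $v_m$ at order $m$, by one of exactly two sequences of terms.

Both sequences end in the same state, and every energy denominator equals 2. Their amplitudes are $(\lambda/2)^m$ and $\chi(\lambda/2)^m$. Thus $\sqrt{q_+}=2(\lambda/2)^m+O(\lambda^{m+1})$ and $\sqrt{q_-}=O(\lambda^{m+1})$, which proves the claim. ∎

Applied to this example, the bound in Theorem 3 of Ref. [3] would give failure probability $O(\lambda^{2\lceil(d-4)/(\ell+6)\rceil})$. Proposition 2 rules this out already for $\ell=12$ and every $m\ge1$.
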